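# On the Auditability of the Distance to Multiaccuracy and Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to measure how far a predictor is from being exactly fair on $k$ overlapping groups. Derhake et al. (2025) showed that no finite sample suffices for the distance to multicalibration. They left open whether the distance to the weaker notion of multiaccuracy can be audited efficiently. We settle this question for every family of groups. The answer depends on one parameter $\Lambda$, an $\ell_1$ circuit imbalance of the membership matrix. Accuracy $\varepsilon$ requires $\Omega(\Lambda/\varepsilon^2)$ samples, and a linear program attains it with $O(\Lambda k\log(2\Lambda)/\varepsilon^2)$. Auditing is therefore polynomial for two categorical attributes and exponential for three. For $k$ binary attributes it takes $k^{(1/2+o(1))k}$ samples, far more than the number of intersections.

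For multicalibration, we show that a finite sample suffices exactly when the nonzero membership patterns are linearly independent. If the nearby fair predictor may randomize, a finite sample suffices for every family, and the worst case is $k^{(1+o(1))k}$. Our main tool is a randomized repair, adapted from the one that Blum et al. (2023) used against malicious noise.

## 1 Introduction

Risk predictors used in lending, medicine and criminal justice are expected to be reliable on many overlapping groups at once. Multicalibration (Hébert-Johnson et al., 2018) asks for calibration on each group. Multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2019) asks only that the average prediction on each group be correct.

A deployed predictor rarely meets either requirement exactly, so an auditor needs to say how large the failure is. Błasiok et al. (2023) proposed measuring miscalibration by the distance to the nearest calibrated predictor, that is, by how much the predictions would have to change.

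Derhake et al. (2025) carried this proposal over to overlapping groups and found serious obstacles. The distance to multicalibration, $\mathrm{dMC}$, can jump by a constant under an arbitrarily small change in the labels. They restored continuity by requiring calibration on all intersections of groups, but the resulting distance cannot be audited with polynomially many samples. They then turned to the distance to multiaccuracy, $\mathrm{dMA}$, and left open "the question of statistically and computationally feasible auditing of dMA."

A similar jump is known in fair classification. Konstantinov and Lampert (2022) showed that a little malicious noise can force a constant loss on proper fair learners. Blum et al. (2023) avoided this loss for several constraints by overriding the classifier at random, with group-dependent probabilities chosen to restore the constraint exactly. We extend that repair to overlapping groups and determine its cost. The same cost turns out to govern auditing.

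### 1.1 Our Contributions

Write $p(x)=\Pr[y=1\mid x]$. We use the following operation.

**Definition 1 (Randomized repair).** Given a predictor and numbers $\pi_{x,v}\in[0,1]$, the repaired predictor first computes the original prediction $v$ at $x$. It outputs $v$ with probability $1-\pi_{x,v}$ and $p(x)$ otherwise.

The repair only has to exhibit a nearby fair predictor, so the auditor does not need to know $p$. Our question is:

> *For which families of groups can the distance to exact fairness be audited, and with how many samples?*

The parameter $\Lambda$ is defined in Section 3.2. Our results are as follows.

1. For every family, the sample complexity of auditing $\mathrm{dMA}$ is $\Lambda/\varepsilon^2$, up to a factor $O(k\log(2\Lambda))$. Efficient auditing is possible if and only if $\Lambda$ is polynomial in $k$.
2. In general the open question has a negative answer. Three attributes with $q$ values each need $2^{\Theta(q)}$ samples, and $k$ binary attributes need $k^{(1/2+o(1))k}$. Approximating $\mathrm{dMA}$ is NP-hard even given circuits that generate the data.
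3. Auditing $\mathrm{dMA}$ is efficient for two hierarchical attributes. It is efficient for every family if the data contain a little uniform noise, or if a small bias is tolerated.
4. The distance $\mathrm{dMC}$ can be audited from a finite sample if and only if the nonzero membership patterns are linearly independent.
5. The distance to *randomized* multicalibrated predictors can be audited for every family. Polynomially many samples suffice if and only if $\Lambda$ is polynomial, and the worst case is $k^{(1+o(1))k}$.

## 2 Related Work

The closest work is Derhake et al. (2025), whose definitions of $\mathrm{dMA}$ and $\mathrm{dMC}$ we use. They give a linear program that computes $\mathrm{dMA}$ from exact population quantities. Our estimator runs such a program on the sample. They also construct a family, based on the Fibonacci recurrence, on which $\mathrm{dMA}$ exceeds the worst-group bias by an exponential factor. Our doubling construction is in the same spirit. Such a gap does not by itself imply a sample lower bound: linearly independent patterns can be badly conditioned and are still easy to audit.

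For one group, Błasiok et al. (2023) relate the distance to calibration to measurable quantities, using duality and interval partitions. We use both devices. Hu et al. (2024) study the associated testing problem. Collina et al. (2026), Noarov and Roth (2026) and Okoroafor (2026) study the sample complexity of achieving small multicalibration *error*, and the last also studies estimating it. That error measures how much the constraints are violated, which can be far less than the distance to a predictor satisfying them.

The idea of restoring an exact fairness constraint by a random override, at a cost controlled by the size of the perturbation, comes from Blum et al. (2023). Agarwal et al. (2025) develop it further. Bounding the distance to a polyhedron by constraint violations goes back to Hoffman (1952), and Ekbatani et al. (2022) survey the versions that use circuit imbalances. Lemmas 10 and 11 below are bounds of this classical kind.

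### 2.1 Multi-Group Fairness Discussion

One might expect a weaker requirement to be easier to audit. For distances this is false. Calibration on each of the at most $2^k$ cells cut out by the groups can be tested with $2^{O(k)}$ samples (apply Theorem 7 to the cells). Multiaccuracy can need $k^{(1/2+o(1))k}$. The weaker notion lets errors cancel across cells, and whether they cancel exactly can depend on a very rare cell.

## 3 Preliminaries

Let $\mathcal X$ be finite, and let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $\mu$ and label probabilities $p$. A predictor is a map $f:\mathcal X\to[0,1]$. A randomized predictor $U$ assigns to each $x$ a finitely supported distribution $u_x$ on $[0,1]$. Its output is independent of $y$ given $x$.

The groups are $S_1,\dots,S_k\subseteq\mathcal X$, not all empty. The *pattern* of $x$ is its membership vector $a(x)\in\{0,1\}^k$. Let $T$ be the set of patterns that occur in $\mathcal X$, and let $d\le k$ be the dimension of their span.

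### 3.1 Fairness Notions

A predictor $g$ is *multiaccurate* if $\mathbb E[(y-g(x))\,a(x)]=0$. A possibly randomized predictor $U$ is *multicalibrated* if $\mathbb E[(y-v)\mathbf 1\{U=v\}\,a(x)]=0$ for every $v$. The predictor $p$ has both properties.

**Definition 2 (Distances).** Each distance below is the infimum of $\mathbb E|f(x)-U|$ over a set of predictors $U$:

- $\mathrm{dMA}_{\mathcal D}(f)$, over deterministic multiaccurate predictors;
- $\mathrm{rMC}_{\mathcal D}(f)$, over randomized multicalibrated predictors;
- $\mathrm{dMC}_{\mathcal D}(f)$, over deterministic multicalibrated predictors.

If $U$ is multicalibrated, then $\mathbb E[U\mid x]$ is multiaccurate. Hence $\mathrm{dMA}\le\mathrm{rMC}\le\mathrm{dMC}$.

### 3.2 Overlap Model

**Definition 3 (Imbalance).**
$$\Lambda=\max\Big\{\|z\|_1:\ B\subseteq T\text{ linearly independent},\ z\in\mathbb R^B,\ \sum_{c\in B}z_c\,c\in T\Big\}.$$

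Thus $\Lambda$ is the largest total weight needed to express one pattern through an independent set of patterns. It depends only on the groups. We always have $\Lambda\ge1$, with equality when the nonzero patterns are independent, as they are for disjoint groups.

### 3.3 Core Auditing Problem

**Definition 4 (Audit).** An auditor knows the groups and $f$, and receives $n$ independent samples from $\mathcal D$. For a distance $\Delta$, let $N_\Delta(\varepsilon)$ be the least $n$ for which some auditor does the following with probability at least $2/3$, for every $\mathcal D$ and $f$. It accepts if $f$ satisfies the fairness notion exactly, and it rejects if $\Delta_{\mathcal D}(f)\ge\varepsilon$.

Estimating $\Delta$ to within $\varepsilon/3$ solves this testing problem, so our lower bounds also apply to estimation. They hold even when $\mu$ is known. Appendix D shows that they persist if $\mu$ must have full support, as in Derhake et al. (2025).

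## 4 Main Results: Multiaccuracy

Proofs for this section are in Appendix B.

### 4.1 Arbitrary Groups

We first bound how far the distances can move when the distribution is perturbed.

**Proposition 1 (Distance after perturbation).** *Let $\Delta$ be $\mathrm{dMA}$ or $\mathrm{rMC}$. If $\mathcal D$ and $\mathcal D'$ have total variation distance $\alpha$, then*
$$|\Delta_{\mathcal D}(f)-\Delta_{\mathcal D'}(f)|\le(2\Lambda+1)\alpha .$$
*If they have the same marginal, the difference is at most $\Lambda\,\mathbb E|p-p'|$. For $\mathrm{dMA}$, this constant $\Lambda$ is optimal for every family.*

The proof takes a predictor that is fair under $\mathcal D$ and repairs it under $\mathcal D'$. Since sampling error is of order $n^{-1/2}$, the proposition suggests that about $\Lambda^2$ samples are needed. In fact the dependence is nearly linear.

**Theorem 2 (Upper Bound).** *Let $\widehat{\mathcal D}$ be the empirical distribution of $n$ samples, and let $\varepsilon,\delta\in(0,1)$. There is a universal constant $C$ such that, if*
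$$n\ge C\,\Lambda\,\frac{d\log(2\Lambda)+\log(1/\delta)}{\varepsilon^2},$$
*then $|\mathrm{dMA}_{\widehat{\mathcal D}}(f)-\mathrm{dMA}_{\mathcal D}(f)|\le\varepsilon$ with probability at least $1-\delta$. The estimate is the value of a linear program with $O(n)$ variables and $O(n+k)$ constraints, built from the triples $(a(x_i),f(x_i),y_i)$.*

The saving comes from the option of overriding a prediction by the truth, which costs at most 1 per point. In the dual program this option bounds the objective by 1 on one side, although it can have magnitude $\Lambda$ on the other. Near-optimal dual solutions therefore have variance $O(\Lambda)$.

**Theorem 3 (Lower Bound).** *For every family and every $0<\varepsilon\le1/4$, we have $N_{\mathrm{dMA}}(\varepsilon)\ge\Lambda/(72\varepsilon^2)$.*

In the hard instance, the errors on almost the whole population are exactly cancelled by one point of mass about $1/\Lambda$. The auditor must estimate the label probability of that point.

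### 4.2 Groups Defined by Attributes

A family is *laminar* if any two of its groups are nested or disjoint. A hierarchical attribute, such as state and county, gives a laminar family.

**Corollary 4.** *Let $0<\varepsilon\le1/4$.*

1. *For a union of two laminar families, $N_{\mathrm{dMA}}(\varepsilon)=O(k^2\log(2k)/\varepsilon^2)$.*
2. *For the $3q$ groups given by three attributes with $q$ values each, with all combinations possible, $N_{\mathrm{dMA}}(\varepsilon)=2^{\Theta(q)}/\varepsilon^2$.*
3. *For $T=\{0,1\}^k$, we have $N_{\mathrm{dMA}}(\varepsilon)=k^{(1/2+o(1))k}/\varepsilon^2$. This upper bound holds for every family of $k$ groups.*

Knowing how the data are generated does not remove the difficulty.

**Theorem 5 (Computational Lower Bound).** *Suppose $x$ is a uniformly random bit string, and $a(x)$, $f(x)$ and the label are computed by given Boolean circuits. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes $\mathrm{dMA}(f)\le1/100$ from $\mathrm{dMA}(f)\ge1/4$. This holds even for three categorical attributes.*

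### 4.3 Noisy Data and Tolerated Bias

The hard instances rely on exact cancellation. The next theorem gives two settings in which $\Lambda$ drops out of the bound.

**Theorem 6.** *For every family, the empirical distance is within $\varepsilon$ of the true distance with probability at least $2/3$ in each of these cases.*

1. *The distribution is $(1-\rho)\mathcal D_0+\rho\mathcal D_1$, where $\mathcal D_0$ is arbitrary, and under $\mathcal D_1$ the $k$ membership bits and the label are independent fair coins. Here $O\big(k^{3/2}\log(2k/\rho)/(\rho\varepsilon^2)\big)$ samples suffice for $\mathrm{dMA}$.*
2. *Distance is measured to the set $\{g:\|\mathbb E[(y-g)a]\|_\infty\le\gamma\}$, where $0<\gamma\le1$. Here $O\big(k\log(2/\gamma)/(\gamma\varepsilon^2)\big)$ samples suffice.*

Part 1 concerns noise already present in the population. An auditor who adds such noise may change the distance being measured.

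## 5 Main Results: Multicalibration

Derhake et al. (2025) ask when the distance to the nearest multicalibrated predictor can be measured. We answer this in the sense of Definition 4, with and without randomization. Proofs are in Appendix C.

### 5.1 Deterministic Predictors

**Theorem 7 (Dichotomy).** *If the nonzero patterns are linearly independent, then $N_{\mathrm{dMC}}(\varepsilon)=O(d^2/\varepsilon^3)$. Otherwise $N_{\mathrm{dMC}}(\varepsilon)=\infty$ for every $\varepsilon\le1/4$.*

So the obstruction found by Derhake et al. arises from every linear dependence among the nonzero patterns. A deterministic predictor must put a point wholly inside or outside a level set, and cannot make the small adjustment that a small perturbation calls for.

### 5.2 Extension to Randomized Predictors

Randomization allows that adjustment. By Proposition 1, the empirical value of $\mathrm{rMC}$ is accurate to within $\varepsilon$ once $\mathcal D$ has been learned to total variation distance $\varepsilon/(2\Lambda+1)$. This takes $O(\Lambda^2|\mathcal X|/\varepsilon^2)$ samples. For testing, we can remove the dependence on $|\mathcal X|$.

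**Theorem 8 (Upper Bound).** *For every family and every $\varepsilon\in(0,1)$,*
$$N_{\mathrm{rMC}}(\varepsilon)=O\left(d^2\Lambda^2\cdot\min\left\{\frac{\Lambda}{\varepsilon^3},\ \frac{|T|\log(2\Lambda)}{\varepsilon^4}\right\}\right).$$
*Given $T$ and $\Lambda$, the auditor runs in time polynomial in $k$, $|T|$ and the size of the sample.*

The auditor looks for bias on intervals of predicted values. The repair can amplify rounding errors by $\Lambda$, so a uniform grid uses about $\Lambda/\varepsilon$ intervals. This gives the first term. For the second, we show that any dual certificate can be compressed to a number of intervals that is logarithmic in $\Lambda$ for each pattern. That term gives the sharp worst-case exponent.

**Theorem 9 (Lower Bound).** *For every family and every $0<\varepsilon\le1/6$, we have $N_{\mathrm{rMC}}(\varepsilon)=\Omega(\Lambda/\varepsilon^2)$. For $T=\{0,1\}^k$, we have $N_{\mathrm{rMC}}(1/4)\ge k^{(1-o(1))k}$.*

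Every family has $|T|\le2^k$ and $\Lambda\le k^{k/2+1}$ (Appendix B.3). For fixed $\varepsilon\le1/4$, the worst case over families of $k$ groups is therefore $k^{(1+o(1))k}$.

## 6 Discussion

There are two separate obstacles to auditing a distance to multi-group fairness. The first is determinism. It makes the distance to multicalibration discontinuous, and a random override removes it, much as in Blum et al. (2023). The second is the way the groups overlap, which $\Lambda$ measures. It remains after randomization and is already present for multiaccuracy.

Some quantitative gaps remain. For a given family, our bounds for $\mathrm{dMA}$ differ by a factor $O(d\log(2\Lambda))$. For $\mathrm{rMC}$ we determine the worst-case exponent and which families are tractable, but not the exact power of $\Lambda$ for each family. Theorem 8 is a test, and our additive estimate of $\mathrm{rMC}$ uses a sample that grows with $|\mathcal X|$.

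## References

- S. Agarwal, A. Deshpande, R. Rajaraman and R. Sundaram (2025). Optimal fair learning robust to adversarial distribution shift. *ICML*.
- N. Alon and V. H. Vũ (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79.
- B. Awerbuch and R. Kleinberg (2004). Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*.
- J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran (2023). A unifying theory of distance from calibration. *STOC*.
- A. Blum, P. Okoroafor, A. Saha and K. Stangl (2023). On the vulnerability of fairness constrained learning to malicious noise. arXiv preprint.
- N. Collina, J. Lu, G. Noarov and A. Roth (2026). The sample complexity of multicalibration. arXiv:2604.21923.
- N. Derhake, S. Devic, D. Hansen, K. Liu and V. Sharan (2025). Auditability and the landscape of distance to multicalibration. arXiv:2509.16930.
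- J. Edmonds (1970). Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*.
- F. Ekbatani, B. Natura and L. Végh (2022). Circuit imbalance measures and linear programming. *Surveys in Combinatorics*.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- A. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- L. Hu, A. Jambulapati, K. Tian and C. Yang (2024). Testing calibration in nearly-linear time. *NeurIPS*.
- M. Kim, A. Ghorbani and J. Zou (2019). Multiaccuracy: black-box post-processing for fairness in classification. *AIES*.
- N. Konstantinov and C. Lampert (2022). Fairness-aware PAC learning from corrupted data. *JMLR* 23.
- Y. Li, P. Long and A. Srinivasan (2001). Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62.
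- G. Noarov and A. Roth (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
- P. Okoroafor (2026). The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.

## A Fairness Notions

The table summarizes our results for fixed small $\varepsilon$.

| Distance | Nearest predictor must be | $\mathrm{poly}(k)$ samples suffice iff | Worst case |
|---|---|---|---|
| $\mathrm{dMA}$ | multiaccurate | $\Lambda=\mathrm{poly}(k)$ | $k^{(1/2+o(1))k}$ |
| $\mathrm{rMC}$ | multicalibrated, possibly randomized | $\Lambda=\mathrm{poly}(k)$ | $k^{(1+o(1))k}$ |
| $\mathrm{dMC}$ | multicalibrated and deterministic | nonzero patterns are independent | $\infty$ |

## B Proofs

Define
$$V=\{x\mapsto\theta\cdot a(x):\theta\in\mathbb R^k\},\qquad K=\{s\in V:\|s\|_\infty\le\Lambda\}.$$
The space $V$ has dimension $d$, and $K$ is compact and convex. We write $s(c)$ for the value of $s\in V$ on points with pattern $c$.

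### B.1 The Randomized Repair

**Lemma 10.** *Let $\Phi(s)=\sum_x\Phi_x(s(x))$, where each $\Phi_x$ is affine on each of $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$. If $\Phi$ is bounded above on $V$, then it attains its maximum over $V$ at a point of $K$.*

*Proof.* For each pattern $c$, choose one of the three intervals and require $s(c)$ to lie in it. These choices cover $V$ by finitely many polyhedra, and $\Phi$ is affine on each. None contains a line, because along any line in $V$ some $s(c)$ takes all real values. So the maximum is attained at a vertex of one of them.

At a vertex, $d$ independent constraints are tight. Hence $s(c)=\pm1$ for all $c$ in some basis $B\subseteq T$ of the span of $T$. Every pattern is $a=\sum_{c\in B}z_cc$ with $\|z\|_1\le\Lambda$, so $|s(a)|\le\Lambda$. ∎

**Lemma 11 (Repair).** *For every $r\in\mathbb R^{\mathcal X}$ there is $\pi\in[0,1]^{\mathcal X}$ with*
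$$\sum_x(1-\pi_x)\,r_x\,a(x)=0\qquad\text{and}\qquad\sum_x\pi_x|r_x|\le\max_{s\in K}\sum_xr_xs(x).$$

*Proof.* Minimize $\sum_x\pi_x|r_x|$ over $\pi\in[0,1]^{\mathcal X}$ subject to the first condition. The choice $\pi\equiv1$ is feasible. By linear programming duality, the optimum equals
$$\max_{s\in V}\sum_x\min_{\pi_x\in[0,1]}\big\{\pi_x|r_x|+(1-\pi_x)r_xs(x)\big\}=\max_{s\in V}\sum_x\min\{|r_x|,\ r_xs(x)\}.$$
By Lemma 10, the maximum is attained at some $s\in K$, where it is at most $\sum_xr_xs(x)$. ∎

Now let $U$ be any randomized predictor. For each of its values $v$, apply Lemma 11 to $r_{x,v}=\mu(x)u_x(v)(p(x)-v)$. Let $U'$ be the repair of $U$ with the resulting probabilities $\pi_{x,v}$.

The retained predictions of $v$ have total residual zero on every group. An overridden prediction equals $p(x)$, so it also has residual zero. Thus $U'$ is multicalibrated. Since $\mathbb E|U-U'|=\sum_{x,v}\pi_{x,v}|r_{x,v}|$, we obtain
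$$\mathrm{rMC}(f)\le\mathbb E|f-U|+\sum_v\max_{s\in K}\mathbb E\big[(y-v)\,u_x(v)\,s(x)\big].\tag{1}$$

For a deterministic $g$, apply Lemma 11 once, to $r_x=\mu(x)(p(x)-g(x))$. The mean $(1-\pi)g+\pi p$ of the repaired predictor is multiaccurate, so
$$\mathrm{dMA}(f)\le\mathbb E|f-g|+\max_{s\in K}\mathbb E[(y-g(x))\,s(x)].\tag{2}$$

**Proof of Proposition 1.** Let $U$ be multicalibrated under $\mathcal D$, and put
$$e_x(v)=\sum_y\big(\mathcal D'(x,y)-\mathcal D(x,y)\big)(y-v).$$
For $s\in K$ we have $\mathbb E_{\mathcal D}[(y-v)u_x(v)s(x)]=0$. Therefore
$$\mathbb E_{\mathcal D'}[(y-v)u_x(v)s(x)]\le\Lambda\sum_xu_x(v)\,|e_x(v)|.$$
Since $|y-v|\le1$, the sum of the right side over $v$ is at most $2\Lambda\alpha$. Also $\mathbb E_{\mathcal D'}|f-U|\le\mathbb E_{\mathcal D}|f-U|+\alpha$.

If the marginals agree, then $e_x(v)=\mu(x)(p'(x)-p(x))$. The sum over $v$ is then $\Lambda\mathbb E|p-p'|$, and $\mathbb E|f-U|$ does not change.

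Apply (1) under $\mathcal D'$, take the infimum over $U$, and exchange the two distributions. This proves the bounds for $\mathrm{rMC}$. For $\mathrm{dMA}$, use (2) and $e_x(g(x))$ in the same way. Optimality of the constant is shown in the proof of Theorem 3. ∎

### B.2 Upper Bounds for Multiaccuracy

For $t\in\mathbb R$, $f\in[0,1]$ and $y\in\{0,1\}$, define
$$\psi(t;f,y)=\min_{g\in[0,1]}\{|f-g|+(y-g)t\}=\begin{cases}f+yt,&t\le-1,\\(y-f)t,&|t|\le1,\\1-f-(1-y)t,&t\ge1.\end{cases}$$
The minimizers in the three cases are $g=0$, $g=f$ and $g=1$. They do not depend on $y$. Duality for the feasible linear program defining $\mathrm{dMA}$, followed by Lemma 10, thus gives
$$\mathrm{dMA}_{\mathcal D}(f)=\max_{s\in V}\mathbb E\,\psi(s(x);f(x),y)=\max_{s\in K}\mathbb E\,\psi(s(x);f(x),y).\tag{3}$$
This holds for every distribution, including $\widehat{\mathcal D}$.

Put $\ell_s(x,y)=1-\psi(s(x);f(x),y)$. Taking $g=y$ shows that $\ell_s\ge0$. Moreover $\ell_s\le1+|s(x)|$, $\ell_0=1$, and $\ell_s$ is convex in $s$.

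We use the following theorem of Li et al. (2001). *Let $\mathcal F$ be a class of $[0,1]$-valued functions on a finite set, with pseudo-dimension at most $d$. Let $0<\nu\le1/2$ and $\beta,\delta\in(0,1)$. There is a universal $C_0$ such that, if $n\ge C_0(d\log(1/\nu)+\log(1/\delta))/(\beta^2\nu)$, then with probability at least $1-\delta$ every $h\in\mathcal F$ satisfies $|\widehat{\mathbb E}h-\mathbb Eh|\le\beta(\widehat{\mathbb E}h+\mathbb Eh+\nu)$.*

**Lemma 12.** *Let $L\ge1$ and $n\ge CL(d\log(2L)+\log(1/\delta))/\varepsilon^2$. With probability at least $1-\delta$, we have $|\widehat{\mathbb E}\ell_s-\mathbb E\ell_s|\le\varepsilon$ for every $s\in V$ such that $\|s\|_\infty\le L$ and $\min\{\widehat{\mathbb E}\ell_s,\mathbb E\ell_s\}\le1$.*

*Proof.* We first show that $\{\ell_s:s\in V\}$ has pseudo-dimension at most $d$. For fixed $(x,y)$, the value $\ell_s(x,y)$ is monotone in $s(x)$, so a threshold on it is a threshold on $s(x)$. Any $d+1$ points satisfy a nontrivial relation $\sum_iw_is(x_i)=0$ for all $s\in V$. If they were shattered, there would be $s,s'$ with $w_i(s(x_i)-s'(x_i))>0$ whenever $w_i\ne0$. This contradicts the relation.

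Apply the cited theorem to the functions $\ell_s/(2L)$ with $\|s\|_\infty\le L$, taking $\nu=1/(2L)$ and $\beta=\varepsilon/4$. Let $m\le m'$ be the two means of $\ell_s$. Then $m'-m\le\beta(m+m'+1)$. If $m\le1$, this gives $m'-m\le3\beta/(1-\beta)\le\varepsilon$. ∎

**Proof of Theorem 2.** By (3), the true and empirical distances are $1-\min_K\mathbb E\ell_s$ and $1-\min_K\widehat{\mathbb E}\ell_s$. Both minima are at most 1, because $\ell_0=1$. Lemma 12 with $L=\Lambda$ applies to both minimizers, so the minima differ by at most $\varepsilon$.

To compute the estimate, minimize $\frac1n\sum_i|f(x_i)-g_i|$ over $g\in[0,1]^n$ subject to $\sum_i(y_i-g_i)a(x_i)=0$. The dual of this program is (3) for $\widehat{\mathcal D}$. ∎

**Proof of Theorem 6.** For part 1, the formula for $\psi$ gives $\ell_s(x,y)\ge|s(x)|$ whenever $s(x)$ and $2y-1$ have opposite signs. Hence $\mathbb E\ell_s\ge\frac\rho2\mathbb E_{\mathcal D_1}|s|$.

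Under $\mathcal D_1$, the variable $s=\theta\cdot a$ is a constant plus $\frac12\sum_i\theta_i\sigma_i$, where the $\sigma_i$ are independent signs. Symmetry and Khintchine's inequality give
$$\mathbb E_{\mathcal D_1}|s|\ge\|\theta\|_2/\sqrt8\ge\|s\|_\infty/\sqrt{8k}.$$
Take $L=18\sqrt k/\rho$. Then $\mathbb E\ell_s\ge3$ whenever $\|s\|_\infty=L$. On the event of Lemma 12, these $s$ also have $\widehat{\mathbb E}\ell_s>1$. Both means are convex in $s$ and equal 1 at $s=0$, so their minimizers over $V$ have norm at most $L$. Conclude as in Theorem 2.

For part 2, duality expresses the distance as $1-\min_\theta\{\mathbb E\ell_{\theta\cdot a}+\gamma\|\theta\|_1\}$, and likewise for the sample. By comparison with $\theta=0$, each minimizer has mean loss at most 1 under its own distribution, and has $\|\theta\|_1\le1/\gamma$. Apply Lemma 12 with $L=1/\gamma$ to both minimizers. ∎

### B.3 Lower Bounds for Multiaccuracy

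We use two standard facts. If two distributions have KL divergence at most $\kappa$ in one of the two directions, then by Pinsker's inequality at least $2/(9\kappa)$ samples are needed to distinguish them with success probability $2/3$. Also,
$$\mathrm{KL}(\mathrm{Ber}(b')\,\|\,\mathrm{Ber}(b))\le\frac{(b'-b)^2}{b(1-b)}.$$
In the sample lower bounds we use one point of $\mathcal X$ for each listed pattern, and identify it with that pattern.

**Proof of Theorem 3.** First suppose $\Lambda=1$. Put all mass on one point with a nonzero pattern, and set $f=1/2$ and $p=1/2+t$. Then $\mathrm{dMA}=t$, and distinguishing $t=0$ from $t=\varepsilon$ takes at least $1/(18\varepsilon^2)$ samples.

If $\Lambda>1$, Definition 3 gives an independent set $B\subseteq T$ and a pattern $a^*\notin B$ with
$$a^*=\sum_{c\in B}z_cc,\qquad\|z\|_1=\Lambda,\qquad z_c\ne0\text{ for all }c\in B.\tag{4}$$
For $0\le t\le1/2$, define $\mathcal D_t$ and $f$ as follows.

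| Point | $\mu$ | $p$ | $f$ |
|---|---|---|---|
| $c\in B$ | $\lvert z_c\rvert/(\Lambda+1)$ | $\mathbf 1\{z_c>0\}$ | $1/2$ |
| $a^*$ | $1/(\Lambda+1)$ | $1/2+t$ | $1$ |

Then $\mathbb E[(y-f)a]=t\,a^*/(\Lambda+1)$, so $f$ is multiaccurate under $\mathcal D_0$.

Since $B$ is independent, some $s\in V$ has $s(c)=\operatorname{sign}z_c$ on $B$. By (4), $s(a^*)=\Lambda$. Substituting this $s$ in (3) gives
$$\mathrm{dMA}_{\mathcal D_t}(f)\ge\frac{\Lambda}{2(\Lambda+1)}-\frac{(1/2-t)\Lambda}{\Lambda+1}=\frac{t\Lambda}{\Lambda+1}\ge\frac t2.$$
The divergence of $\mathcal D_t$ from $\mathcal D_0$ is at most $4t^2/(\Lambda+1)$. Taking $t=2\varepsilon$ proves the theorem.

In both cases the distance rises from 0 to at least $\Lambda\,\mathbb E|p_t-p_0|$. This proves the optimality claim in Proposition 1. ∎

**Proof of Corollary 4.** By Theorems 2 and 3, it suffices to bound $\Lambda$. By Cramer's rule, each coefficient $z_c$ in Definition 3 is, up to sign, a ratio of two minors of the matrix whose columns are the patterns. The denominator is a nonzero integer.

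*Part 1.* The incidence matrix of a union of two laminar families is totally unimodular (Edmonds, 1970). Hence $\Lambda\le d$.

*Part 2.* Each pattern has three ones, so Hadamard's inequality gives $\Lambda\le d\,3^{d/2}=2^{O(q)}$.

For the lower bound, let $[i,j,l]$ be the pattern with attribute values $i,j,l\in\{0,\dots,q-1\}$. Comparing coordinates shows that, for $1\le i\le q-2$,
$$[0,0,i+1]=2\,[0,0,i]+[i,i,i+1]-[i,0,i]-[0,i,i].\tag{5}$$
Let $B$ consist of $[0,0,1]$, followed by $[i,0,i]$, $[0,i,i]$ and $[i,i,i+1]$ for $i=1,\dots,q-2$. Each pattern in this list uses a group that no earlier one uses, so $B$ is independent. Iterating (5) writes $[0,0,q-1]$ as an integer combination of $B$ with
$$\|z\|_1=2^{q-2}+3(2^{q-2}-1)=2^q-3.$$

*Part 3.* Hadamard's inequality gives $\Lambda\le k^{k/2+1}$ for every family. Alon and Vũ (1997) prove that the largest absolute value of an entry in the inverse of an invertible $k\times k$ zero-one matrix is $k^{(1/2+o(1))k}$. Let $B$ be the columns of a matrix attaining this value. The coefficient vectors of the unit patterns are the columns of its inverse, so $\Lambda\ge k^{(1/2-o(1))k}$. ∎

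**Proof of Theorem 5.** Given a formula $F$ on $m$ variables, set $q=m+7$. Take $B$, $z$ and $a^*=[0,0,q-1]$ from part 2 above. Divide a domain of $2^{q+1}$ equally likely points into consecutive blocks:

- For each $c\in B$, there are $|z_c|$ points with pattern $c$, label $y=\mathbf 1\{z_c>0\}$ and $f=1-y$.
- For each assignment $\omega$, there is one point with pattern $a^*$, label $1-F(\omega)$ and $f=1$.
- All remaining points have pattern $a^*$ and $y=f=1$.

Circuits for these functions can be built in polynomial time.

If $F$ is unsatisfiable, choose $s\in V$ with $s(c)=\operatorname{sign}z_c$ on $B$. Then $\psi=1$ on the points of the first kind and $\psi=0$ elsewhere. By (3), $\mathrm{dMA}\ge(2^q-3)/2^{q+1}\ge1/4$.

If $F$ is satisfiable, change $f$ to 0 on all satisfying assignments but one. The residual vectors $(y-f)a$ of the points of the first kind sum to $a^*$. The one unchanged satisfying assignment contributes $-a^*$. The new predictor is therefore multiaccurate, and $\mathrm{dMA}\le2^m/2^{q+1}<1/100$. ∎

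## C Multicalibration Proofs

### C.1 The Interval Test

Define
$$\Gamma_M=\max\ \sum_J\mathbb E\big[(y-f(x))\,s_J(x)\,\mathbf 1\{f(x)\in J\}\big].$$
The maximum is over partitions of $[0,1]$ into at most $M$ intervals $J$, single points allowed, and over choices $s_J\in K$. If $f$ is multicalibrated, then $\Gamma_M=0$.

**Lemma 13.** *With $O(d^2\Lambda^2M/\varepsilon^2)$ samples one can distinguish $\Gamma_M=0$ from $\Gamma_M\ge\varepsilon/2$ with probability at least $2/3$.*

*Proof.* Choose a basis $B\subseteq T$ of maximum volume in the span of $T$. This is a barycentric spanner (Awerbuch and Kleinberg, 2004): by Cramer's rule, $a(x)=\sum_{b\in B}w_b(x)\,b$ with $|w_b(x)|\le1$.

Each function whose mean appears in $\Gamma_M$ can thus be written as
$$\Lambda\sum_{b\in B}(y-f(x))\,w_b(x)\,\sigma_b(f(x)),$$
where $\sigma_b$ equals $s_J(b)/\Lambda\in[-1,1]$ on $J$. For a fixed partition, the sampling error is linear in the values of the $\sigma_b$. Its absolute value is therefore largest when they are all $\pm1$.

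The $\pm1$-valued functions with at most $M$ constant pieces have VC dimension $M$, and hence Rademacher complexity $O(\sqrt{M/n})$. Multiplying by a fixed function bounded by 1 preserves this bound. By symmetrization, the empirical value $\widehat\Gamma_M$ satisfies
$$\mathbb E|\widehat\Gamma_M-\Gamma_M|=O\big(d\Lambda\sqrt{M/n}\big).$$
Accept when $\widehat\Gamma_M<\varepsilon/4$. Markov's inequality gives the claim. ∎

To compute $\widehat\Gamma_M$, sort the distinct sampled predictions. For each of the $O(n^2)$ runs of consecutive values, solve one linear program over $K$, which has $k$ variables and $2|T|$ constraints. Dynamic programming then finds the best partition.

**Lemma 14 (Compression).** *If $\mathrm{rMC}(f)\ge\varepsilon$, then $\Gamma_M\ge\varepsilon/2$ for some*
$$M=O\big(\min\{\Lambda/\varepsilon,\ |T|\log(2\Lambda)/\varepsilon^2\}\big)$$
*that depends only on $\Lambda$, $|T|$ and $\varepsilon$.*

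*Proof.* **A dual certificate.** Let $W$ be the finite set of values taken by $f$ or $p$. Minimize the right side of (1) over $W$-valued randomized predictors, and apply the minimax theorem. This yields functions $s_v\in K$, for $v\in W$, such that
$$\varphi(x):=\min_{v\in W}\big\{|f(x)-v|+(p(x)-v)\,s_v(x)\big\}\tag{6}$$
has $\mathbb E\varphi\ge\varepsilon$. Taking $v=p(x)$ shows that $\varphi\le1$. Consequently
$$\mathbb E|\varphi|=2\,\mathbb E\max\{\varphi,0\}-\mathbb E\varphi\le2.$$

We give two partitions. In each, for every interval $J$ that meets $W$, we pick any $v_J\in J\cap W$ and set $s_J=s_{v_J}$. The other intervals contain no value of $f$.

**First partition.** Use $M=\lceil2(\Lambda+1)/\varepsilon\rceil$ intervals of equal length. If $f(x)\in J$, then by (6),
$$(p(x)-f(x))s_J(x)\ge(p(x)-v_J)s_J(x)-\frac\Lambda M\ge\varphi(x)-\frac{\Lambda+1}M.$$
Taking expectations gives $\Gamma_M\ge\varepsilon/2$.

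**Second partition.** Let $\eta=\varepsilon/10$. The *type* of $t\in[-\Lambda,\Lambda]$ consists of its sign, with 0 counted as positive, and the integer $\lfloor\log_{1+\eta}(1+|t|)\rfloor$. There are $R=O(\log(2\Lambda)/\eta)$ types. If $t$ and $t'$ have the same type, then $\lambda=(1+|t|)/(1+|t'|)$ satisfies
$$|\lambda-1|\le\eta\qquad\text{and}\qquad|t-\lambda t'|\le\eta.\tag{7}$$

Split $[0,1]$ into $\lceil1/\eta\rceil$ blocks of length at most $\eta$. For each block $I$, pattern $c$ and type, mark the smallest and the largest $v\in W\cap I$ at which $s_v(c)$ has that type, if there are any. Cut the blocks at the marked points, making each marked point an interval of its own. This produces at most $M=\lceil1/\eta\rceil(4|T|R+1)$ intervals.

Fix $x$ with $f(x)\in J\subseteq I$, and put $t=s_J(x)$. Let $v_-\le v_J\le v_+$ be the points marked for the block $I$, the pattern $a(x)$ and the type of $t$. Either $J=\{v_J\}$ or $J$ contains no marked point. In both cases $v_-\le f(x)\le v_+$.

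Take $v=v_+$ if $t\ge0$ and $v=v_-$ otherwise, and let $t'=s_v(x)$. Then $t$ and $t'$ have the same type, and $|f(x)-v|\le\eta$. By the choice of $v$, then (7), then (6),
$$\begin{aligned}(p(x)-f(x))\,t&\ge(p(x)-v)\,t\\&\ge\lambda\,(p(x)-v)\,t'-\eta\\&\ge\lambda\,(\varphi(x)-\eta)-\eta\\&\ge\varphi(x)-\eta|\varphi(x)|-3\eta.\end{aligned}$$
Taking expectations gives $\Gamma_M\ge\varepsilon-5\eta=\varepsilon/2$. ∎

**Proof of Theorem 8.** Run the test of Lemma 13 with the value of $M$ from Lemma 14. ∎

### C.2 Deterministic Predictors

**Proof of Theorem 7.** Suppose the nonzero patterns are independent. Then $\Lambda=1$, and functions in $K$ take arbitrary values in $[-1,1]$ on the nonzero patterns.

Split $[0,1]$ into $M=\lceil2/\varepsilon\rceil$ equal intervals. For a nonzero pattern $c$ and an interval $J$, let $P_{c,J}=\{x:a(x)=c,\ f(x)\in J\}$. Let $g$ equal the mean label on each $P_{c,J}$ of positive mass, and equal $f$ elsewhere. Then $g$ is deterministic and multicalibrated, and
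$$\mathbb E|f-g|\le\frac1M+\sum_{c,J}\big|\mathbb E[(y-f)\mathbf 1_{P_{c,J}}]\big|\le\frac\varepsilon2+\Gamma_M.$$
So $\mathrm{dMC}\ge\varepsilon$ implies $\Gamma_M\ge\varepsilon/2$, and Lemma 13 gives the upper bound.

Otherwise, take a relation $\sum_cz_cc=0$ among nonzero patterns, with minimal support and $\|z\|_1=1$. Every relation on this support is a multiple of $z$. Distinct nonzero zero-one vectors are not parallel, so the support has at least three elements. After negating $z$ if necessary, two of them, $c_1$ and $c_2$, have positive coefficients.

Set $\mu(c)=|z_c|$, $p(c)=\mathbf 1\{z_c>0\}$ and $f\equiv1/2$. Then $f$ is multicalibrated. Obtain a second distribution by lowering $p(c_1)$ to $1-t$, where $0<t\le1/4$.

Let $g$ be deterministic and multicalibrated under the second distribution. For each $v$ there is a $\tau$ such that
$$\mu(c)\,(p(c)-v)\,\mathbf 1\{g(c)=v\}=\tau z_c\quad\text{for all }c\text{ in the support}.$$
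If $\tau\ne0$, then $p(c_1)=v+\tau=p(c_2)$, which is false. Hence $g=p$ on the support, and $\mathrm{dMC}(f)\ge1/2-t\ge1/4$. The two distributions are within total variation distance $t$, and $t$ can be arbitrarily small. So no fixed sample size suffices. ∎

### C.3 Lower Bounds for Randomized Predictors

**Proof of Theorem 9.** *Arbitrary families.* If $\Lambda=1$, use the one-point instance from Theorem 3 together with $\mathrm{rMC}\ge\mathrm{dMA}$. Otherwise take $B$, $z$ and $a^*$ as in (4). Let $f\equiv1/2$, and set
$$\mu(c)=\frac{|z_c|}{\Lambda+2},\quad p(c)=\mathbf 1\{z_c>0\}\quad(c\in B),\qquad\mu(a^*)=\frac2{\Lambda+2},\quad p(a^*)=p_*:=\frac14+t.$$
At $t=0$, the predictor $f$ is multicalibrated.

For general $t\in[0,3/4]$, let $U$ be multicalibrated. At each value $v$, the residuals $\mu(x)u_x(v)(p(x)-v)$ form a linear relation on $B\cup\{a^*\}$. They therefore equal $\tau_v(z,-1)/(\Lambda+2)$ for some $\tau_v$. This means that
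$$u_c(v)\,|p(c)-v|=\tau_v\quad(c\in B),\qquad2u_{a^*}(v)\,(v-p_*)=\tau_v.\tag{8}$$
In particular $\tau_v\ge0$. Since $a^*$ is nonzero and nonnegative, some $c_+\in B$ has $z_{c_+}>0$. So $\tau_v>0$ forces $p_*<v<1$. Put $\tau=\sum_v\tau_v$. By (8) and the Cauchy–Schwarz inequality,
$$\frac32\ge\sum_{v:\tau_v>0}\Big(u_{c_+}(v)+\tfrac12u_{a^*}(v)\Big)=\sum_{v:\tau_v>0}\tau_v\Big(\frac1{1-v}+\frac{1/4}{v-p_*}\Big)\ge\frac{(9/4)\,\tau}{1-p_*}.$$
Thus $\tau\le1/2-2t/3$. By (8), $\mathbb E[\,|U-p(c)|\mid x=c\,]=\tau$ for every $c\in B$. Since $|f-p|=1/2$ on $B$,
$$\mathbb E|f-U|\ge\frac\Lambda{\Lambda+2}\Big(\frac12-\tau\Big)\ge\frac{2t}9.$$
Take $t=9\varepsilon/2$. The divergence from the case $t=0$ is $O(\varepsilon^2/\Lambda)$, which proves the first claim.

*The full cube.* Take $B$, $z$ and $a^*$ as in (4) for the pattern set $\{0,1\}^{k-1}$. By the proof of Corollary 4, $L:=\|z\|_1\ge k^{(1/2-o(1))k}$. We may assume that $L\ge2$. Let $f\equiv1/2$, and use these patterns in $\{0,1\}^k$.

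| Pattern | $\mu$ | $p$ under $\mathcal D$ | $p$ under $\mathcal D'$ |
|---|---|---|---|
| $(c,0)$, $c\in B$ | $\lvert z_c\rvert/(2L)$ | $\mathbf 1\{z_c>0\}$ | $\mathbf 1\{z_c>0\}$ |
| $(a^*,1)$ | $1/4$ | $1/2-1/L$ | $1/2$ |
| $(0,1)$ | $1/4$ | $1/2+1/L$ | $1/2$ |

Under $\mathcal D$,
$$\mathbb E[(y-\tfrac12)a]=\frac{(a^*,0)-(a^*,1)+(0,1)}{4L}=0,$$
so $f$ is multicalibrated.

Now let $U$ be multicalibrated under $\mathcal D'$, and fix a value $v$. The residuals of the last two points are nonnegative multiples of $1/2-v$. The last group forces their sum to vanish, so both vanish. Independence of $B$ then forces every other residual to vanish. Hence $U=p$ almost surely, and $\mathrm{rMC}_{\mathcal D'}(f)=1/4$.

Finally $\mathrm{KL}(\mathcal D\,\|\,\mathcal D')\le2/L^2$, so at least $L^2/9\ge k^{(1-o(1))k}$ samples are needed. ∎

## D Full Support

In each pair of distributions used in Theorems 3, 7 and 9, give every unused point mass $\eta$, set $p=f=1/2$ there, and rescale the other masses. The fair instance stays exactly fair, and the two distributions become no easier to distinguish.

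As $\eta\to0$, the lower limit of the distance in the unfair instance is at least its original value. For $\mathrm{dMA}$ and $\mathrm{rMC}$, this follows from Proposition 1. For $\mathrm{dMC}$, take nearest multicalibrated predictors along a sequence attaining the lower limit. Pass to a subsequence along which their partition into level sets is constant and their values converge. The limit is multicalibrated at $\eta=0$, which gives the claim. The sample lower bounds therefore hold under full support, after an arbitrarily small decrease in $\varepsilon$.
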